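# Causal Contextual Bandits on Arbitrary Semi-Markovian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal contextual bandits with any number of stages, where each action may depend on variables that earlier actions have influenced. The causal graph is known, its mechanisms are unknown, and its hidden confounders may have any distribution. Existing guarantees grow either with the number of contexts or exponentially with the size of the confounded components. We show that two other parameters govern the problem. One is the degree $\Delta$ of the graph. The other is its *control width* $w$, the largest number of disjoint directed paths from the decisions to the parents of one confounded component.

For $n$ variables with $q$ values each, we give an algorithm with simple regret $\widetilde O\big(n^3q^{\Delta+3}(q^w/T)^{1/4}\big)$. On every graph, some decision problem needs $q^{\Omega(\Delta+w)}$ rounds. Hence, with binary variables, all decision problems on a family of graphs have polynomial sample complexity if and only if $\Delta+w=O(\log n)$. The exponent $1/4$ is the best possible in a bound of this form. Finally, if the graph is unknown, then $2^{\Omega(\sqrt n)}$ rounds can be necessary even when $\Delta=3$ and $w\le2$.

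## 1 Introduction

In a causal bandit (Lattimore et al., 2016), a learner intervenes in a system described by a causal graph and observes how the other variables respond. The purpose of the graph is to make the cost of learning depend on the number of variables, even when actions and contexts are exponentially many. The basic question of the area is which graphs achieve this.

Madhavan et al. (2024) introduced *adaptive contexts*. A first intervention leads to one of $k$ contexts, and a second intervention is chosen once that context is seen. They allow hidden confounders, subject to identifiability. Their simple regret is $\widetilde O(\sqrt{\lambda/T})$ plus a term for learning the transitions, where $\lambda$ can be as large as $nk$. They ask for an extension to more stages.

Two difficulties arise in general. A context is usually a vector of observed variables, so $k$ is exponential in $n$. One can avoid listing the contexts by factorizing the distribution along the graph, but under confounding the factors are indexed by the confounded components, or *c-components* (Tian and Pearl, 2002). Each factor is a table of size exponential in its component, and a single chain of pairwise confounders puts all chance variables into one component. This is why work in the area commonly assumes that c-components have bounded size.

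We remove this assumption and identify the condition that should replace it. We assume no bound on the degree, no identifiability, and no lower bound on any probability.

**Motivating Example:** A retailer launches a campaign, watches demand in many regions, and then chooses a follow-up campaign. It also restocks each region daily, which affects inventory but not demand. Neighbouring regions and consecutive days share unrecorded causes, so the demand variables form one large c-component. There are exponentially many contexts and exponentially many action sequences. However, only two decisions can influence the large component. If each variable has few direct causes and confounders, our results give polynomial sample complexity.

### 1.1 Our Contributions

**1.** We give an algorithm for every semi-Markovian graph and any number of stages. Its sample complexity is polynomial in $n$, $1/\varepsilon$, $q^\Delta$ and $q^w$ (Theorem 1).

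**2.** The main tool is a bracketing theorem. All models on a graph can be sorted into $\exp\big(\widetilde O(n^{O(1)}q^{O(\Delta)}/\varepsilon^2)\big)$ cells, such that the models in a cell are $\varepsilon$-close under every adaptive policy (Theorem 2).

**3.** We prove lower bounds exponential in $\Delta+w$ on *every* graph (Theorem 3). This determines the worst-case sample complexity of each graph up to a polynomial (Corollary 1).

**4.** We show that $T^{-1/4}$ is the optimal rate among bounds whose prefactor is polynomial in $n$, $q^\Delta$ and $q^w$ (Theorem 4). In particular, no such bound has the usual form $\sqrt{\lambda/T}$.

**5.** We show that knowing the graph can reduce the sample complexity from $2^{\Omega(\sqrt n)}$ to polynomial, even at constant degree and width (Theorem 5).

These results concern the number of rounds. The algorithm is not computationally efficient.

### 1.2 Additional Related Work

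| Setting | Cost of confounding or contexts | Reference |
|---|---|---|
| Learning a causal model from interventions | Exponential in c-component size | Acharya et al. (2018) |
| Atomic effects from observations | Exponential in c-component size | Bhattacharyya et al. (2020) |
| Dynamic treatment regimes | Exponential in c-component size | Zhang and Bareinboim (2020) |
| Non-atomic interventions | Exponential in c-component size | Sawarni et al. (2023) |
| Causal MDPs | Polynomial in the number of states | Lu et al. (2022) |
| Two stages with adaptive context | Polynomial in the number of contexts | Madhavan et al. (2024) |
| Any number of stages and contexts | Polynomial in $n$, $q^\Delta$, $q^w$ | **This paper** |

The closest model is that of Zhang and Bareinboim (2020), who also use optimism and the c-component factorization, but estimate each factor as a table. The bound of Madhavan et al. (2024) is complementary to ours: it is the better one when contexts are few and the reward has many parents. Recent work treats active selection of contexts (Shahverdikondori et al., 2026) and unknown post-action context distributions (Abouei et al., 2026).

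Hidden variables can be made finite without any error (Rosset et al., 2018; Zhang et al., 2022), but the known cardinality bounds are exponential in the size of the component. Acharya et al. (2018) construct a particular graph on which exponentially many interventions are needed. Theorem 3(a) develops their idea of models that differ under only one intervention. We credit the other tools where we use them.

## 2 Notations and Preliminaries

**Assumptions on the Causal Graph:** The graph $G$ has observed variables $Z_1,\dots,Z_n$, listed in temporal order, with values in $[q]$ for some $q\ge2$. Each is either a *decision* or a *chance variable*, and $\mathcal V$ denotes the set of chance variables. Directed edges point forward in time and end at chance variables. A bidirected edge joins two chance variables and stands for a hidden common cause. Parallel bidirected edges are merged. We assume that $G$ has at least one edge.

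Write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{sp}(v)$ for its bidirected neighbours, and $\mathrm{sp}[v]=\mathrm{sp}(v)\cup\{v\}$. A *c-component* $D$ is a connected component of $\mathcal V$ under the bidirected edges. We put $\bar D=D\cup\mathrm{pa}(D)$.

**Models:** A model $M$ assigns independent random variables $U_e$, on arbitrary probability spaces, to the bidirected edges. It assigns to each $v\in\mathcal V$ a measurable conditional distribution $f_v(z_v\mid z_{\mathrm{pa}(v)},(U_e)_{e\ni v})$. Its *kernel* is
$$P^M(z)=\mathbb E_U\prod_{v\in\mathcal V}f_v\big(z_v\mid z_{\mathrm{pa}(v)},(U_e)_{e\ni v}\big),\qquad z\in[q]^n .$$

**Policy:** A policy $\pi$ sets each decision as a function of the earlier observed variables. Let $1_\pi(z)$ indicate that the decisions in $z$ follow $\pi$. The law of $Z$ is then $P^M_\pi(z)=1_\pi(z)P^M(z)$. The learner is restricted to a class $\Pi$, which can encode what each decision sees and which actions are allowed. Let $\mathcal A$ be the set of decision vectors that policies in $\Pi$ can produce.

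**Interventions:** A variable that may be either set or left alone is given two decision parents, a switch and a value. With $L$ stages, each allowing one atomic intervention on $n$ binary variables, we can take $|\mathcal A|\le(2n+1)^L$.

**Reward:** The reward is a known function $r:[q]^n\to[0,1]$. An unknown reward mechanism is covered by letting $r$ read off a chance variable. Write $\mu^M(\pi)=\mathbb E^M_\pi\, r(Z)$.

**Simple Regret:** The learner knows $G$, $r$ and $\Pi$. In round $t$ it picks $\pi_t\in\Pi$ and observes a fresh sample $Z^t\sim P^M_{\pi_t}$. After $T$ rounds it returns $\widehat\pi\in\Pi$, and
$$\mathrm{Regret}_T=\max_{\pi\in\Pi}\mu^M(\pi)-\mathbb E\,\mu^M(\widehat\pi).$$

**Degree and Control Width:** The *degree* is $\Delta=\max_{v\in\mathcal V}|\mathrm{pa}(v)\cup\mathrm{sp}(v)|$. For a c-component $D$, let $w_D$ be the largest number of vertex-disjoint directed paths from decisions to $\bar D$, where paths of length zero count. By Menger's theorem, $w_D$ is also the least number of observed variables that meet all such paths. Put
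$$w=\max_D w_D,\qquad \Lambda=\min\{q^w,|\mathcal A|\}.$$
The control width $w$ is computed by one maximum flow per component. It is at most $\Delta$ times the size of the largest component, and it can be much smaller.

## 3 Main Algorithm and its Analysis

All constants in $O(\cdot)$ are absolute.

**Theorem 1.** For every graph, model, reward function and policy class, and every $T\ge2$, Algorithm 1 achieves
$$\mathrm{Regret}_T=O\Big(n^3q^{\Delta+3}\,(\Lambda/T)^{1/4}\log^{3/2}T\Big).$$

The algorithm returns one of its $T$ policies at random, so its expected cumulative regret is at most $T$ times this bound. It is built on the following partition of the models.

**Theorem 2.** For every graph and every $\varepsilon\in(0,1]$, the models on $G$ have a partition $\mathcal C$ with
$$\ln|\mathcal C|=O\big(n^7q^{4\Delta+5}\varepsilon^{-2}\log^2(2/\varepsilon)\big)$$
such that, for every cell $C\in\mathcal C$ and every policy $\pi$,
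$$\sum_z1_\pi(z)\Big(\sup_{M\in C}P^M(z)-\inf_{M\in C}P^M(z)\Big)\le\varepsilon. \tag{1}$$

The proof is in Appendix A. We first replace each hidden variable by a sample whose size does not depend on $\varepsilon$, which gives an unbiased estimate of the kernel. The sampled mechanisms are still large tables. However, two variables share at most one confounder, so weak regularity suffices to compress them. We then average many coarse compressions and a few fine ones. This last step gives the exponent $2$ in $\varepsilon^{-2}$, and hence the rate $T^{-1/4}$.

The algorithm compares cells through their one-step predictions. For $v$ in a component $D$, define
$$p^M_v(z_v\mid z_{<v})=\frac{\mathbb E_U\prod_{u\in D,\,u\le v}f_u}{\mathbb E_U\prod_{u\in D,\,u<v}f_u},$$
with value $1/q$ if the denominator vanishes. Different components have independent hidden variables, so $P^M=\prod_{v\in\mathcal V}p^M_v$. Thus $p^M_v$ is the conditional law of $Z_v$ given the past under every policy. It depends only on coordinates in $\bar D$.

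For $i=(v,a)\in\mathcal V\times[q]$ and cells $C,C'$, put
$$\underline p_{C,i}(z)=\inf_{M\in C}p^M_v(a\mid z_{<v}),\qquad \overline p_{C,i}(z)=\sup_{M\in C}p^M_v(a\mid z_{<v}),$$
$$g_{C,C',i}=\big(\underline p_{C',i}-\overline p_{C,i}\big)_+,\qquad I_i(z)=1\{z_v=a\}.$$

> **Algorithm 1: BracketExplore**
>
> 1. Set $\varepsilon=\min\{1,\;n^2q^{\Delta+2}(\Lambda/T)^{1/4}\}$ and take $\mathcal C$ from Theorem 2. Fix a model $M_C$ in each cell. Set $\beta=\ln(3nqT|\mathcal C|)$. All cells start active.
> 2. For $t=1,\dots,T$:
>    - Choose an active cell $C_t$ and a policy $\pi_t\in\Pi$ that maximize $\mu^{M_{C_t}}(\pi_t)$. If no cell is active, choose any policy. Observe $Z^t$.
>    - For all $C,C'\in\mathcal C$ and all $i$, with $g=g_{C,C',i}$:
>      - deactivate $C$ if $\sum_{s\le t}\big[g\,(I_i-\overline p_{C,i})-g^2/4\big](Z^s)>\beta$;
>      - deactivate $C'$ if $\sum_{s\le t}\big[g\,(\underline p_{C',i}-I_i)-g^2/4\big](Z^s)>\beta$.
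> 3. Return $\pi_\tau$, where $\tau$ is uniform on $[T]$.

The tests are pairwise, in the spirit of Birgé (1983). They use only histories on which the predicted intervals of two cells are disjoint. The width of the true cell therefore never counts as evidence against it. Appendices B and C prove Theorem 1.

## 4 Analysis of the Lower Bounds

In the theorems of this section $\Pi$ contains all policies. The proofs are in Appendix D. The first result applies to every graph.

**Theorem 3.** Let $G$ be any graph.

(a) If $w\ge1$, there is a reward function such that, for every $T$ and every algorithm, some model has $\mathrm{Regret}_T\ge\frac1{32}\min\{1,\sqrt{q^w/T}\}$.

(b) If $\Delta>w$, one can insert a single childless decision and choose a reward function so that the same holds with $q^{\Delta-w-1}$ in place of $q^w$.

A childless decision affects only the reward, and it changes neither $\Delta$ nor $w$. Some such provision is needed in (b), because a graph with no decisions has zero regret.

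A *decision problem on $G$* consists of $G$, at most one inserted childless decision, a reward function and a policy class. Let $T_G(\varepsilon)$ be the least $T$ such that each decision problem on $G$ has an algorithm with $\mathrm{Regret}_T\le\varepsilon$ on all models.

**Corollary 1.** For every graph and every $0<\varepsilon<1/32$,
$$\frac{q^{(\Delta+w-1)/3}}{1024\,\varepsilon^2}\ \le\ T_G(\varepsilon)\ \le\ \widetilde O\Big(\frac{n^{12}\,q^{4\Delta+w+12}}{\varepsilon^4}\Big).$$
In particular, for binary variables, $T_G(\varepsilon)$ is polynomial in $n$ and $1/\varepsilon$ on a family of graphs if and only if $\Delta+w=O(\log n)$ on that family.

*Proof.* The upper bound is Theorem 1. The lower bound follows from Theorem 3 and $\max\{w,\Delta-w-1\}\ge(\Delta+w-1)/3$. ∎

On a fixed graph, treating each history as a state eventually gives the rate $T^{-1/2}$, with a prefactor exponential in $n$. The next result shows that the slower rate is unavoidable with a prefactor like that of Theorem 1.

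**Theorem 4.** For every $b\ge2$ there is a graph with binary variables, one decision, a reward node, and
$$n=b^2+b+2,\qquad \Delta=b+1,\qquad w=1,$$
with the following property. For every $T\le4^{b^2}$ and every algorithm, some model has
$$\mathrm{Regret}_T\ge\tfrac14\,3^{-b}\,T^{-1/4}.$$

Take $T=4^{b^2}$ and let $b\to\infty$. It follows that no bound $n^c2^{c(\Delta+w)}T^{-\alpha}$, with constants $c$ and $\alpha>1/4$, holds on all graphs.

Finally, one might hope that sparsity is enough and that the graph itself can be learned along the way. Learning a confounded graph is possible under gap assumptions (Elahi et al., 2024). Without such assumptions, Theorem 1 has no analogue for an unknown graph.

**Theorem 5.** Let $k\ge2$ be a power of two, $q=60$ and $n=4k^2+k$. There are $2^k$ graphs with $\Delta=3$ and $w\le2$, sharing the same ordered variables, decisions and reward function, with the following property. Every algorithm that is not told the graph has $\mathrm{Regret}_T\ge1-(T+1)2^{-k}$ on some model of one of them.

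## 5 Conclusions

Up to a polynomial, the worst-case sample complexity of a semi-Markovian graph is determined by its degree and its control width. A large confounded component is costly to explore only if the learner can steer many of its inputs.

Several questions remain. The constants in the exponents of Corollary 1 do not match. The corollary takes the worst case over decision problems, and a particular reward function may be much easier. It is also open whether the singly exponential dependence on $\Delta$ persists when hidden variables may have many children and overlap arbitrarily.

## A Proof of Theorem 2

### A.1 An envelope for the kernel

Fix a model. For $S\subseteq\mathcal V$, let
$$P_S(z)=\mathbb E_U\prod_{v\in\mathcal V\setminus S}f_v .$$
So $P_\emptyset$ is the kernel. Every factor lies in $[0,1]$, so $P_S\le P_{S'}$ whenever $S\subseteq S'$.

Call a real function of the pair $(S,z)$ an *array*. Inequalities between arrays are entrywise. Define
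$$\|F\|=\max_{S,\pi}\ q^{-|S|}\sum_z1_\pi(z)|F_S(z)|,\qquad (\mathsf NF)_S=\sum_{v\in\mathcal V}F_{S\cup\mathrm{sp}[v]},$$
where $\pi$ ranges over all policies. We have $\|P\|=1$, because $q^{-|S|}1_\pi P_S$ is the law of $Z$ under $\pi$ when the variables in $S$ are drawn uniformly.

Put $J=nq^{\Delta+1}$. Since $|\mathrm{sp}[v]|\le\Delta+1$, we have $\|\mathsf NF\|\le J\|F\|$. Define
$$\mathsf R=\sum_{k\ge0}(2J)^{-k}\mathsf N^k,\qquad B=\mathsf RP .$$
The operator $\mathsf R$ preserves inequalities, and
$$\|\mathsf RF\|\le2\|F\|,\qquad P\le B,\qquad \mathsf NB=2J(B-P)\le2JB. \tag{2}$$
We will measure all errors against $B$. For a random array $F$, write $|F|_2$ for the array with entries $(\mathbb E\,F_S(z)^2)^{1/2}$.

### A.2 Sampling the hidden variables

Let $m=2J\Delta$. For each bidirected edge $e$, draw $m$ independent copies of $U_e$. Replace $U_e$ by a uniform index in $[m]$ that selects one of the copies. Let $\widetilde P$ be the array of the resulting random model. This is the sampling idea of Maurey (Pisier, 1981) and Newman (1991).

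**Lemma 1.** $\mathbb E\widetilde P=P$ and $|\widetilde P|_2\le B$.

*Proof.* Fix $(S,z)$ and let $\phi(U)=\prod_{v\in\mathcal V\setminus S}f_v$. Then $\widetilde P_S(z)$ is the average of $\phi$ over all choices of one index per edge. Each choice has the law of $U$, which proves the first claim.

To compute the second moment, take two independent uniform choices of indices. They agree exactly on a given edge set $A$ with probability at most $m^{-|A|}$. In that case the product of the two values of $\phi$ has expectation $\mathbb E\phi_A^2$, where $\phi_A=\mathbb E[\phi\mid(U_e)_{e\in A}]$.

Let $V(A)$ be the set of endpoints of $A$. Dropping the factors indexed by $V(A)$ can only increase $\phi$, and it removes all dependence on $(U_e)_{e\in A}$. Hence $\phi_A\le P_{S\cup V(A)}(z)$. Also $\mathbb E\phi_A=P_S(z)$. Therefore
$$\mathbb E\widetilde P_S^2\le P_S\sum_Am^{-|A|}P_{S\cup V(A)} .$$
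An edge is specified by an endpoint $v$ and one of at most $\Delta$ edges at $v$, and both its endpoints lie in $\mathrm{sp}[v]$. So
$$\sum_{|A|=k}P_{S\cup V(A)}\le\Delta^k(\mathsf N^kP)_S .$$
Since $\Delta/m=1/(2J)$, we obtain $\mathbb E\widetilde P_S^2\le P_SB_S\le B_S^2$. ∎

### A.3 Compressing the mechanisms

We use weak regularity (Frieze and Kannan, 1999), in the bounded form of Trevisan et al. (2009).

**Lemma 2.** Let $b\ge0$, and let $\eta>0$ be such that $\eta^{-2}$ is an integer. There is a set $\mathcal F$ of at most $2^{(bm+1)/\eta^2}$ functions $[m]^b\to[0,1]$ with the following property. Every $f:[m]^b\to[0,1]$ has an $f'\in\mathcal F$ such that, for $\omega$ uniform on $[m]^b$,
$$\Big|\mathbb E_\omega\,(f-f')(\omega)\prod_{j=1}^bh_j(\omega_j)\Big|\le\eta\qquad\text{for all }h_1,\dots,h_b:[m]\to[0,1].$$

*Proof.* By multilinearity, it suffices to treat the case where $\prod_jh_j$ is the indicator of a product set. Start from $f'=0$. While some product set $K$ and sign $s$ satisfy $s\,\mathbb E(f-f')1_K>\eta$, take the first such pair in a fixed order. Replace $f'$ by $f'+s\eta1_K$, clipped to $[0,1]$.

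Each step lowers $\mathbb E(f-f')^2$ by more than $2\eta^2-\eta^2$, so there are fewer than $\eta^{-2}$ steps. Each step has at most $2^{bm+1}$ options. Let $\mathcal F$ be the set of possible outputs. ∎

The next lemma adapts the counting lemma for linear hypergraphs (Kohayakawa et al., 2010) so that its error is relative to $B$.

**Lemma 3.** For each integer $j\ge0$ there is a random array $\widetilde P^{(j)}$, determined by the sample, with
$$|\widetilde P^{(j)}-\widetilde P|_2\le2^{-j}B .$$
It takes values in a set of at most $2^{W4^j}$ arrays, where $W=48\Delta^2J^4$. This set does not depend on the model.

*Proof.* Put $\eta=2^{-j}/(4J)$. For each $v$ and each value of $(z_v,z_{\mathrm{pa}(v)})$, the sampled mechanism is a function $[m]^{|\mathrm{sp}(v)|}\to[0,1]$. Replace each of these by its approximant from Lemma 2. The approximants need not sum to one over $z_v$.

Let $\widetilde P^{(j)}$ be the resulting array. It is determined by at most $J$ approximants, which can be named with $J(\Delta m+1)/\eta^2\le W4^j$ bits.

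Make the replacements one variable at a time. This gives nonnegative arrays $H^0=\widetilde P,\ H^1,\dots,H^{|\mathcal V|}=\widetilde P^{(j)}$. If step $k$ treats the variable $v$, we claim that
$$|H^k_S-H^{k-1}_S|\le\eta\,H^{k-1}_{S\cup\mathrm{sp}[v]} . \tag{3}$$

If $v\in S$, the left side is zero. Otherwise, fix the indices on all edges not at $v$. The factors outside $\mathrm{sp}[v]$ are then constant. Each factor in $\mathrm{sp}(v)\setminus S$ is a $[0,1]$-valued function of exactly one index at $v$. By Lemma 2, the average of the difference over the indices at $v$ is, in absolute value, at most $\eta$ times the product of the factors outside $S\cup\mathrm{sp}[v]$. Averaging over the remaining indices gives (3).

We now show by induction that $|H^k|_2\le2B$. The case $k=0$ is Lemma 1. If the claim holds before step $k$, then (3), the triangle inequality and (2) give
$$|H^k-\widetilde P|_2\le2\eta\,\mathsf NB\le4J\eta B=2^{-j}B .$$
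With Lemma 1 this gives $|H^k|_2\le2B$. The displayed bound at the last step is the statement of the lemma. ∎

### A.4 Averaging across scales

We combine the approximations by multilevel Monte Carlo (Giles, 2008).

**Lemma 4.** For each integer $L\ge1$ there is a set $\mathcal H$ of arrays with $\ln|\mathcal H|=O(n\log q\cdot WL^24^L)$ such that every model has an $\widehat P\in\mathcal H$ with
$$|\widehat P-P|\le3\cdot2^{-L}B .$$

*Proof.* Let $Y_0=\widetilde P^{(0)}$ and $Y_j=\widetilde P^{(j)}-\widetilde P^{(j-1)}$ for $j\ge1$, where both terms use the same sample. Lemmas 1 and 3 give $|Y_j|_2\le3\cdot2^{-j}B$.

For $j=0,\dots,L$, average $K_j=9(L+1)4^{L-j}$ copies of $Y_j$, with all copies independent. Let $F$ be the sum of these averages. Its mean is $\mathbb E\widetilde P^{(L)}$, which is within $2^{-L}B$ of $P$. Its variance is entrywise at most
$$\sum_{j=0}^L\frac{9\cdot4^{-j}B^2}{K_j}=4^{-L}B^2 .$$
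By Chebyshev's inequality, each entry satisfies $|F-P|\le3\cdot2^{-L}B$ with probability at least $3/4$.

Let $\widehat P$ be the entrywise median of $\kappa$ independent copies of $F$, where $\kappa$ is the least odd integer above $8n\ln(2q)$. By Hoeffding's inequality, each entry of $\widehat P$ violates the bound with probability at most $e^{-\kappa/8}<(2q)^{-n}$. There are at most $(2q)^n$ entries, so some outcome satisfies all the bounds.

A copy of $Y_j$ can be named with $2W4^j$ bits. Hence $\widehat P$ can be named with
$$\kappa\sum_{j=0}^L2W4^jK_j=18\kappa W(L+1)^24^L$$
bits, in a way that does not depend on the model. ∎

### A.5 Completing the proof

Take $L=\lceil\log_2(24/\varepsilon)\rceil$ and $\delta=3\cdot2^{-L}\le\varepsilon/8$. Choose one $\widehat P$ for each model, and group the models by this choice. Since $\Delta\le n$, we have $W\le48n^6q^{4\Delta+4}$. This gives the stated number of cells.

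It remains to deal with the dependence of $B$ on the model. Fix a cell, and let $\overline P$ and $\underline P$ be the entrywise supremum and infimum of its arrays. Every model in the cell has $B=\mathsf RP\le\mathsf R\overline P$. Lemma 4 therefore gives $\overline P-\underline P\le2\delta\,\mathsf R\overline P$. By (2),
$$\|\overline P-\underline P\|\le4\delta\|\overline P\| .$$
Since $\|\underline P\|\le1$, we get $\|\overline P\|\le1+4\delta\|\overline P\|$. This norm is finite and $4\delta\le1/2$, so $\|\overline P\|\le2$. Hence $\|\overline P-\underline P\|\le8\delta\le\varepsilon$. Taking $S=\emptyset$ gives (1). ∎

## B Proof of Theorem 1

We may assume $\varepsilon<1$, since otherwise the claim follows from $\mathrm{Regret}_T\le1$. Let $M$ be the true model and $C^*$ its cell. Write $\mathbb E_\pi$ for expectation under $P^M_\pi$.

**Definition 1.** The *good event* is $E=E_1\cap E_2$, where the two events are as follows.

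| Event | Condition |
|---|---|
| $E_1$ | $C^*$ is never deactivated. |
| $E_2$ | For all $C$, $i$ and $t$, the function $g=g_{C^*,C,i}$ satisfies $\sum_{s\le t}\mathbb E_{\pi_s}g^2\le2\sum_{s\le t}g(Z^s)^2+2\beta$. |

Appendix C shows that $\mathbb P(E^c)\le1/T$. We first show that the predicted intervals are narrow on average.

**Lemma 5.** For every cell $C$, model $M'\in C$, policy $\pi$ and index $i=(v,a)$, we have $\mathbb E^{M'}_\pi[\overline p_{C,i}-\underline p_{C,i}]\le2\varepsilon$.

*Proof.* Fix a history $y=z_{<v}$, and let $o(y)$ be the part of the sum (1) over those $z$ that extend $y$. Take any $M''\in C$.

Let $a_1$ and $a_0$ be the probabilities under $P^{M'}_\pi$ of seeing $y$ followed by $Z_v=a$ and by $Z_v\ne a$, respectively. Define $b_1,b_0$ in the same way for $M''$. Then $|a_1-b_1|+|a_0-b_0|\le o(y)$.

Write $p'=p^{M'}_v(a\mid y)$ and $p''=p^{M''}_v(a\mid y)$. Since $(1-p'')b_1=p''b_0$,
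$$P^{M'}_\pi(y)\,|p'-p''|=\big|(1-p'')(a_1-b_1)-p''(a_0-b_0)\big|\le o(y).$$
Hence $P^{M'}_\pi(y)\,(\overline p_{C,i}-\underline p_{C,i})(y)\le2o(y)$. Summing over $y$ proves the lemma. ∎

**Lemma 6.** For every cell $C$ and policy $\pi$,
$$\mathrm{TV}\big(P^{M_C}_\pi,P^M_\pi\big)\le4nq\varepsilon+\sum_i\mathbb E_\pi\,g_{C^*,C,i}.$$

*Proof.* Couple the two processes one variable at a time, using a maximal coupling while they agree. Let $\rho(y)$ be the probability that both produce the history $y$. The first disagreement occurs at a chance variable, so the total variation distance is at most
$$\sum_{(v,a)}\ \sum_{y\in[q]^{v-1}}\rho(y)\,\big(p^{M_C}_v(a\mid y)-p^M_v(a\mid y)\big)_+ .$$
For $i=(v,a)$, the positive part is at most
$$g_{C^*,C,i}+(\overline p_{C^*,i}-\underline p_{C^*,i})+(\overline p_{C,i}-\underline p_{C,i}).$$
Use $\rho\le P^M_\pi$ for the first two terms and $\rho\le P^{M_C}_\pi$ for the third. Then apply Lemma 5. ∎

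**Lemma 7.** On $E$, if $C$ is active at the start of round $t$, then $\sum_{s<t}\mathbb E_{\pi_s}g_{C^*,C,i}^2\le10\beta$ for every $i$.

*Proof.* Let $g=g_{C^*,C,i}$. Neither test for the pair $(C^*,C)$ has fired. Add the two test statistics, and use $g\,(\underline p_{C,i}-\overline p_{C^*,i})=g^2$. This gives $\frac12\sum_{s<t}g(Z^s)^2\le2\beta$. Now apply $E_2$. ∎

The control width enters through the next lemma.

**Lemma 8.** For a c-component $D$, let $\nu(y)=\max_{\pi\in\Pi}P^M_\pi(Z_{\bar D}=y)$. Then $\sum_y\nu(y)\le\Lambda$.

*Proof.* Let $\xi$ consist of the hidden variables and independent private noise, so that each chance variable is a function of its parents and $\xi$. Let $\mathcal Y(\xi)$ be the set of values of $Z_{\bar D}$ that policies in $\Pi$ produce on $\xi$. Then $\nu(y)\le\mathbb P(y\in\mathcal Y(\xi))$, so $\sum_y\nu(y)\le\mathbb E|\mathcal Y(\xi)|$.

The decision vector and $\xi$ determine $Z$. Hence $|\mathcal Y(\xi)|\le|\mathcal A|$.

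Next, let $S$ be a set of $w_D$ variables that meets every directed path from a decision to $\bar D$. Call $v$ *shielded* if $S$ meets every directed path from a decision to $v$. A shielded variable either lies in $S$ or is a chance variable whose parents are all shielded. By induction along the order, every shielded variable is a function of $(\xi,Z_S)$, and this function does not depend on the policy. All of $\bar D$ is shielded, so $|\mathcal Y(\xi)|\le q^{w_D}$. ∎

The following is the potential argument for coverability of Xie et al. (2023).

**Lemma 9.** On $E$, for every $i$,
$$\sum_{t\le T}\mathbb E_{\pi_t}g_{C^*,C_t,i}\le\sqrt{11\beta\Lambda T(2+\ln T)} .$$

*Proof.* Let $i=(v,a)$ with $v\in D$. The function $g_t=g_{C^*,C_t,i}$ takes values in $[0,1]$ and depends only on $z_{\bar D}$. Let $d_t$ be the law of $Z_{\bar D}$ under $\pi_t$, and let $S_t=\sum_{s\le t}d_s$.

Lemma 7 gives $\sum_yS_t(y)g_t(y)^2\le10\beta+1\le11\beta$. By Cauchy–Schwarz, with $0/0=0$,
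$$\mathbb E_{\pi_t}g_t\le\Big(11\beta\sum_y\frac{d_t(y)^2}{S_t(y)}\Big)^{1/2}.$$

Fix $y$ and consider $\sum_td_t(y)^2/S_t(y)$. The rounds with $S_t(y)\le2\nu(y)$ contribute at most $2\nu(y)$. In every later round $S_{t-1}(y)>\nu(y)$, and the term is at most $\nu(y)\ln\big(S_t(y)/S_{t-1}(y)\big)$. These terms telescope to at most $\nu(y)\ln T$.

Sum over $y$ using Lemma 8, and apply Cauchy–Schwarz over $t$. ∎

*Proof of Theorem 1.* Let $\pi^*$ be optimal. On $E$, inequality (1) and the choice of $(C_t,\pi_t)$ give
$$\mu^M(\pi^*)\le\mu^{M_{C^*}}(\pi^*)+\varepsilon\le\mu^{M_{C_t}}(\pi_t)+\varepsilon\le\mu^M(\pi_t)+\mathrm{TV}\big(P^{M_{C_t}}_{\pi_t},P^M_{\pi_t}\big)+\varepsilon .$$
Average over $t$, and apply Lemmas 6 and 9. Adding the probability of $E^c$, we get
$$\mathrm{Regret}_T\le5nq\varepsilon+nq\sqrt{11\beta\Lambda(2+\ln T)/T}+1/T .$$
Since $\varepsilon\ge T^{-1/4}$, Theorem 2 gives $\beta=O(n^7q^{4\Delta+5}\varepsilon^{-2}\log^2T)$. Also $\varepsilon^4=n^8q^{4\Delta+8}\Lambda/T$. Hence $\beta\Lambda/T=O(\varepsilon^2\log^2T)$, and $\mathrm{Regret}_T=O(nq\varepsilon\log^{3/2}T)$. ∎

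## C Bounding the Probability of the Bad Event

**Lemma 10.** $\mathbb P(E^c)\le1/T$.

*Proof.* We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.

Fix $i=(v,a)$ and a cell $C$, and let $g=g_{C^*,C,i}$. Condition on the earlier rounds and on $Z^s_{<v}$. Then $g(Z^s)$ is fixed, and $I_i(Z^s)$ is Bernoulli with mean at most $\overline p_{C^*,i}(Z^s)$. By Hoeffding's lemma, $\exp\big(g(I_i-\overline p_{C^*,i})\big)$ has conditional mean at most $e^{g^2/8}$. So the exponential of the first test statistic for $(C^*,C)$ is a supermartingale.

The same holds for the second statistic for $(C,C^*)$, because the Bernoulli mean is at least $\underline p_{C^*,i}$. These are the only tests that can deactivate $C^*$. Hence $\mathbb P(E_1^c)\le2nq|\mathcal C|e^{-\beta}$.

For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Therefore $\exp\sum_{s\le t}\big(\frac12\mathbb E_{\pi_s}g^2-g(Z^s)^2\big)$ is a supermartingale, and $\mathbb P(E_2^c)\le nq|\mathcal C|e^{-\beta}$. The two bounds sum to $1/T$. ∎

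## D Lower Bounds

In D.1–D.4 we identify two symbols of $[q]$ with $\pm1$. Chance variables that are not mentioned are constant.

### D.1 Proof of Theorem 3(a)

Take a component $D$ with $w_D=w$, and $w$ disjoint paths from decisions to $\bar D$. Stop each path at its first vertex in $\bar D$. That vertex lies in $\mathrm{pa}(D)\setminus D$, since a vertex of $D$ would have a predecessor in $\bar D$. Let every chance variable on a path copy its predecessor. The endpoints then hold the values $x\in[q]^w$ of the $w$ decisions. Assign each endpoint to one of its children in $D$.

Fix $\theta\in[q]^w$, $\gamma\in[0,1/2]$ and $v_0\in D$. Each $v\in D$ draws a private sign $\tau_v$:

- If an endpoint assigned to $v$ differs from the corresponding coordinate of $\theta$, then $\tau_v$ is uniform.
- Otherwise $\tau_v=1$ for $v\ne v_0$, while $\tau_{v_0}$ has mean $\gamma$.

Let the hidden variables in $D$ be uniform signs, and put $Z_v=\tau_v\prod_{e\ni v}U_e$. Since $D$ is connected, the vector $(\prod_{e\ni v}U_e)_{v\in D}$ is uniform among sign vectors with product $1$. Writing $\chi=\prod_{v\in D}z_v$, we obtain
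$$P^\theta_\pi(z)=P^0_\pi(z)\,\big(1+\gamma\,1\{x=\theta\}\,\chi\big)$$
for every policy. Here $P^0$ is the model in which the variables of $D$ are independent uniform signs.

Take $r=(1+\chi)/2$, and put $s_\theta(\pi)=P^0_\pi(x=\theta)$, so that $\sum_\theta s_\theta(\pi)=1$. Since $\mathbb E^0_\pi\chi=0$,
$$\mu^\theta(\pi)=\tfrac12+\tfrac\gamma2\,s_\theta(\pi).$$
A constant policy attains $s_\theta=1$.

Both laws have total mass one, so $\gamma\,\mathbb E^0_\pi[1\{x=\theta\}\chi]=0$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\mathrm{KL}(P^0_\pi\,\|\,P^\theta_\pi)\le\gamma^2s_\theta(\pi)$.

Let $K=q^w\ge2$ and $\gamma=\frac14\min\{1,\sqrt{K/T}\}$. By the chain rule, the divergences between the $T$-round runs under $P^0$ and $P^\theta$ sum over $\theta$ to at most $\gamma^2T$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_\theta\mathbb E^\theta s_\theta(\widehat\pi)\le\frac1K+\sqrt{\frac{\gamma^2T}{2K}}\le\frac34 .$$
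So some $\theta$ has regret at least $\gamma/8$. ∎

### D.2 A guessing problem

The next two proofs use the following instance of Assouad's argument.

**Lemma 11.** Let $\theta\in\{\pm1\}^K$ be unknown. In each round the learner sees a uniform context $c\in[K]$, with side information whose law given $c$ does not depend on $\theta$. It picks a sign $x$, sees a sign $y$ with conditional mean $\gamma\theta_cx$, and receives $(1+y)/2$. If $\gamma\le1/2$ and $\gamma^2T\le K/8$, then every algorithm has $\mathrm{Regret}_T\ge\gamma/4$ for some $\theta$.

*Proof.* Let $e_c(s)$ be the probability that $\widehat\pi$ does not pick the sign $s$ in context $c$. Then $e_c(1)+e_c(-1)=1$, and the regret equals $\frac\gamma K\sum_c\mathbb E\,e_c(\theta_c)$.

If two parameters differ only at $c$, the divergence between their runs is
$$\frac TK\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2T}K\le\frac12 .$$
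Their total variation distance is thus at most $1/2$. So the two values of $\mathbb E\,e_c(\theta_c)$ have average at least $1/4$. Averaging over $\theta$ completes the proof. ∎

### D.3 Proof of Theorem 3(b)

Take $v$ with $|\mathrm{pa}(v)\cup\mathrm{sp}(v)|=\Delta$. Each decision in this set is a path of length zero in the definition of $w$, so there are at most $w$ of them. Let $A$ be the set of chance variables in $\mathrm{pa}(v)\cup\mathrm{sp}(v)$, so that $|A|\ge\Delta-w$. Let $u$ be the last variable in $A\cup\{v\}$, and put $A'=A\setminus\{u\}$.

Make the variables of $A'$ independent and uniform, as follows. A parent of $v$ uses private randomness. Any other variable of $A'$ copies a uniform symbol from the confounder it shares with $v$. The mechanism of $v$ can therefore read $c=Z_{A'}$. It draws a private sign $\tau$ with mean $\gamma\theta_c$.

If $u=v$, put $Z_v=\tau$. Otherwise $u$ comes after $v$, so $u\in\mathrm{sp}(v)$. Let their confounder be a uniform sign $\xi$, and put $Z_v=\tau\xi$ and $Z_u=\xi$. In both cases, the chance variables before $u$ are independent of $\tau$ given $c$, and $\tau$ is known once $u$ is observed.

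Insert a decision just before $u$, and read it as a sign $x$ through a fixed surjection. Take $r=(1+x\tau)/2$. This is the problem of Lemma 11, with $y=x\tau$ and $K=q^{|A'|}\ge q^{\Delta-w-1}$. Choose $\gamma=\frac14\min\{1,\sqrt{K/T}\}$. ∎

### D.4 Proof of Theorem 4

The variables, in order, are $b$ blocks of $b$ root variables each, then $V_1,\dots,V_b$, then a decision $X$, and finally $Y$. The parents of $V_i$ are the variables of block $i$. The only parent of $Y$ is $X$. There is a bidirected edge between each $V_i$ and $Y$. The reward is $(1+Y)/2$. This graph has the stated parameters.

Let $K$ be the power of two with $K^2\le T<4K^2$, so that $\log_2K\le b^2$. Let $\log_2K$ of the roots be independent uniform signs. Call their joint value $c$, and let $c_i$ be the part in block $i$, which may be empty.

The confounder $U_i$ of $V_i$ and $Y$ is a table of independent uniform signs, indexed by the possible values of $c_i$. Put $V_i=U_i(c_i)$. The $K$ functions $\psi_c(U)=\prod_iU_i(c_i)$ are distinct monomials of degree $b$, and hence are orthonormal.

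Bonami's lemma (O'Donnell, 2014, Chapter 9) states that a polynomial $h$ of degree at most $b$ in independent uniform signs satisfies $\mathbb Eh^4\le9^b(\mathbb Eh^2)^2$. Hölder's inequality gives $\|h\|_2^3\le\|h\|_1\|h\|_4^2$. Together these imply $\|h\|_2\le3^b\|h\|_1$.

Put $\gamma=3^{-b}K^{-1/2}$ and fix $\theta\in\{\pm1\}^K$. For $h=\sum_ca_c\psi_c$,
$$\Big|\gamma\sum_ca_c\theta_c\Big|\le3^{-b}\|h\|_2\le\|h\|_1 .$$
By the Hahn–Banach theorem, there is a function $F(U)$ with $|F|\le1$ and $\mathbb E[F\psi_c]=\gamma\theta_c$ for all $c$.

Replace $F$ by the average of $s_1\cdots s_b\,F(s_1U_1,\dots,s_bU_b)$ over $s\in\{\pm1\}^b$. This keeps both properties and makes $F$ odd in each table. Then $\mathbb E[F\mid c,V]$ is odd in each $V_i$, so it is a multiple of $\prod_iV_i$. The coefficient is $\mathbb E[F\psi_c]=\gamma\theta_c$.

Let $Y$ have conditional mean $XF(U)$. Then
$$\mathbb E[Y\mid c,V,X]=\gamma\theta_c\,X\prod_iV_i .$$
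This is the problem of Lemma 11, with $x=X\prod_iV_i$ and $y=Y$. Its conditions hold because $\gamma\le1/9$ and $\gamma^2T\le4\cdot9^{-b}K\le K/8$. The regret is therefore at least $\gamma/4\ge\frac14\,3^{-b}T^{-1/4}$. ∎

### D.5 Proof of Theorem 5

We combine the group programs of Barrington (1989) with the randomization of Kilian (1988). Identify $[60]$ with the alternating group on five points, and put $\ell=k^2$.

Barrington shows that some two 5-cycles have a commutator that is a 5-cycle. By conjugation, every 5-cycle is a commutator of two 5-cycles. It follows that for each 5-cycle $g$ there are indices $i_1,\dots,i_\ell\in[k]$ and 5-cycles $g_1,\dots,g_\ell$ with
$$\prod_{t=1}^\ell g_t^{\,y_{i_t}}=g^{\,y_1y_2\cdots y_k}\qquad\text{for all }y\in\{0,1\}^k. \tag{4}$$
The case $k=1$ is trivial. For the inductive step, write $g=aba^{-1}b^{-1}$. Concatenate the words for $a$, $b$, $a^{-1}$ and $b^{-1}$, using the first half of $y$ for $a^{\pm1}$ and the second half for $b^{\pm1}$. Fix one such word.

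**The graphs and models.** The variables, in order, are the decisions $X_1,\dots,X_k$, the triples $(R_t,A^0_t,A^1_t)$ for $t=1,\dots,\ell$, and $V_1,\dots,V_\ell$. Read each $X_i$ as a bit $x_i$ through a fixed surjection. For $j\in\{0,1\}$, let $\sigma^j_t=g_t$ if $x_{i_t}=j$, and let $\sigma^j_t=1$ otherwise.

Fix $\theta\in\{0,1\}^k$. Let $U_1,\dots,U_\ell$ and $H_1,\dots,H_{\ell-1}$ be hidden uniform group elements, and put $R_0=H_0=H_\ell=1$. For each $t$, with $j=\theta_{i_t}$, define
$$R_t=(\sigma^j_t)^{-1}R_{t-1}U_t,\qquad A^j_t=U_t,\qquad A^{1-j}_t=R_{t-1}^{-1}\sigma^{1-j}_tR_t,\qquad V_t=H_{t-1}^{-1}A^j_tH_t .$$
Let $G_\theta$ be the graph of these equations. Each hidden variable has two children, and $\Delta=3$.

The c-components are $\{R_t,A^j_t\}$, $\{A^{1-j}_t\}$ and $\{V_1,\dots,V_\ell\}$. For the first two kinds, every path from a decision to $\bar D$ meets $\{R_{t-1},X_{i_t}\}$. The parents of the last component are chance variables with no observed parents, so no such path exists for it. Hence $w\le2$.

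**What the learner sees.** Fix $x$. For every $\theta$, the variables $R_1,\dots,R_\ell,V_1,\dots,V_{\ell-1}$ are independent and uniform. Also, $A^j_t=R_{t-1}^{-1}\sigma^j_tR_t$ holds for both values of $j$. The remaining variable $V_\ell$ is determined by
$$V_1\cdots V_\ell=\Big(\prod_t\sigma_t^{\theta_{i_t}}\Big)R_\ell=\begin{cases}gR_\ell&\text{if }x=\theta,\\ R_\ell&\text{otherwise,}\end{cases}$$
where we used (4) with $y_i=1\{x_i=\theta_i\}$.

Take $r=1\{V_1\cdots V_\ell\ne R_\ell\}$. The reward is $1$ exactly when $x=\theta$. When $x\ne\theta$, the observation has a law $Q_x$ that does not depend on $\theta$.

Run the algorithm with observations drawn from the laws $Q_x$. It names at most $T+1$ vectors $x$, counting its output. An independent uniform $\theta$ avoids all of them with probability at least $1-(T+1)2^{-k}$. The run on model $\theta$ can be coupled to agree with this run on that event, and its output then has reward $0$. The optimal reward is $1$, which proves the theorem. ∎
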